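# An Elementary Proof of Tweedie's Formula for Empirical Bayes Inference with Unequal and Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

For normal means with unequal and unknown variances, Zhao and Sugasawa (2026) express the Bayes estimator and the posterior moment generating function through the marginal density of the data. We give an elementary proof of both results from one likelihood-ratio identity. The moment generating function follows by substitution. Jensen's inequality then shows that a multiple of a single likelihood, centered at the Bayes estimate, touches the marginal density from below at the observed point. The generalized Tweedie formula is the first-order condition for this contact. The proof uses neither differentiation under the integral sign nor a convergence theorem. It covers every prior distribution and every positive number of degrees of freedom, and it shows that the derivatives in the formula exist and that its denominator is positive.

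## 1 Introduction

Since Robbins (1956), much of empirical Bayes theory has rested on identities that recover posterior quantities from the distribution of the observations. The best known concerns the model $x_i\mid\theta_i\sim N(\theta_i,\sigma^2)$ with a common, known variance. If $f$ is the marginal density, *Tweedie's formula* gives the posterior mean as $x_i+\sigma^2f'(x_i)/f(x_i)$, whatever the prior may be (Efron, 2011).

When the variances differ across units and are unknown, each $x_i$ comes with a variance estimate $s_i^2$ on $k$ degrees of freedom, and $f$ becomes bivariate. Zhao and Sugasawa (2026) base their methodology for this setting on two theorems. Their Theorem 2.1 writes the posterior moment generating function (MGF) of $(\theta/\sigma^2,1/\sigma^2)$ in terms of two values of $f$. Their Theorem 3.1 (April version) gives the Bayes estimator under precision-weighted loss as

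$$
\hat\theta_B=x+\frac{ks^2f_x(x,s^2)}{(k-2)f(x,s^2)-2s^2f_{s^2}(x,s^2)}.
$$

Several derivations of this formula are known. Zhao and Sugasawa write $\hat\theta_B$ as a ratio of two posterior moments and obtain these from the MGF. (We rely on the description in their main text, as their supplementary proofs were not available to us.) Banerjee et al. (2020) had found the formula for $k>2$, computing the same moments from the exponential family form of the posterior. The shortest derivation we know is equation (2.1) of Maruyama (2026), which recognizes the numerator and denominator of $\hat\theta_B-x$ as derivatives of one integral. All three pass a derivative through an integral over the prior, directly or through the theory of generating functions. The general method of Torres (2026, Theorem 2) relies on an interchange of the same kind.

This paper removes that step. We show that there is a single likelihood $p^*$, with mean parameter $\hat\theta_B$, such that $f/p^*$ is minimized at the observed point. The functions $\log f$ and $\log p^*$ therefore have the same gradient there, and the formula is read off from the explicit density $p^*$. The Bayes estimator enters only as the vertex of the posterior risk, so its expression as a ratio of moments is not needed either.

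The ingredients are classical. The likelihood-ratio identity is the exponential family argument of Robbins (1956) and Efron (2011). The Jensen step is the inequality behind the EM algorithm (Dempster, Laird and Rubin, 1977), with the data point in the role of the parameter. Its tangency property is standard (Lange, 1995), and Carreira-Perpiñán and Williams (2003) use EM in the sample space to find modes of Gaussian mixtures. Dymetman (2026) develops exponential family theory from the equivalent nonnegativity of the Kullback–Leibler divergence. Our contribution is to prove the heteroscedastic formula by this contact argument, which we have not seen done.

The earlier arguments are already brief, so the gain is modest and lies in the tools required. Maruyama's three-line calculation, which takes integrability and the interchange for granted, remains shorter on the page than our complete proof. For the MGF identity, we only reduce the classical argument to one substitution and claim no new idea.

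Section 2 sets up the model and states the MGF identity. Section 3 states Tweedie's formula with the contact inequality and gives one further use of that inequality. Section 4 concludes. Complete proofs follow the references, in the Supplementary Material.

## 2 Model and Posterior Moment Generating Function

All statements concern one unit, so we omit the index $i$. Fix a real number $k>0$. Given $(\theta,\sigma^2)$, let

$$
x\sim N(\theta,\sigma^2),\qquad s^2\sim\sigma^2\chi^2_k/k
\tag{2.1}
$$

be independent. The prior $G$ of $(\theta,\sigma^2)$ is any probability measure on $\mathbb R\times(0,\infty)$. It need not have a density or any finite moments. The likelihood is

$$
p(x,s^2\mid\theta,\sigma^2)=C_k\,(s^2)^{k/2-1}(\sigma^2)^{-(k+1)/2}e^{-Q/2},
\qquad
Q=\frac{(x-\theta)^2+ks^2}{\sigma^2},
\tag{2.2}
$$

where $C_k=(k/2)^{k/2}/\{\sqrt{2\pi}\,\Gamma(k/2)\}$. The marginal density is $f(x,s^2)=\int p(x,s^2\mid\theta,\sigma^2)\,dG$.

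Throughout, the observed point $(x,s^2)\in\mathbb R\times(0,\infty)$ is arbitrary but fixed, and $\mathbb E$ denotes posterior expectation at that point:

$$
\mathbb E\,h=\frac1{f(x,s^2)}\int h(\theta,\sigma^2)\,p(x,s^2\mid\theta,\sigma^2)\,dG.
$$

Put $U=\theta/\sigma^2$ and $V=1/\sigma^2$.

**Theorem 2.1** (Zhao and Sugasawa, 2026). *Under model (2.1) with any prior $G$, let $(t_1,t_2)\in\mathbb R^2$ satisfy*

$$
w:=s^2-\frac{2t_1x+t_1^2+2t_2}{k}>0.
$$

*Then*

$$
M_{U,V}(t_1,t_2):=\mathbb E\,e^{t_1U+t_2V}
=\Big(\frac{s^2}{w}\Big)^{k/2-1}\frac{f(x+t_1,w)}{f(x,s^2)}<\infty.
\tag{2.3}
$$

*In particular, (2.3) gives $M_U(t)$ at $(t_1,t_2)=(t,0)$ and $M_V(t)$ at $(t_1,t_2)=(0,t)$.*

This contains all three parts of the original statement. It holds on the whole region $w>0$, which is an open neighborhood of the origin.

## 3 Tweedie's formula from a contact inequality

### 3.1 Bayes estimator under weighted loss

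Take the loss $L(a,\theta)=(a-\theta)^2/\sigma^2$. The Bayes estimator $\hat\theta_B$ is the minimizer of the posterior risk $R(a)=\mathbb E\,L(a,\theta)$. Write $f_x$ and $f_{s^2}$ for the partial derivatives of $f$, and let

$$
D_k(x,s^2)=(k-2)f(x,s^2)-2s^2f_{s^2}(x,s^2).
$$

**Theorem 3.1.** *Under model (2.1) with any prior $G$, the posterior risk is finite and has a unique minimizer $\hat\theta_B$. The density $f$ is differentiable at $(x,s^2)$, $D_k(x,s^2)>0$, and*

$$
\hat\theta_B=x+\frac{ks^2f_x(x,s^2)}{D_k(x,s^2)}.
\tag{3.1}
$$

*Moreover, $v=\mathbb E\,V$ is finite and positive, and the likelihood $p^*=p(\,\cdot\,,\cdot\mid\hat\theta_B,1/v)$ satisfies*

$$
\frac{f(a,w)}{p^*(a,w)}\ \ge\ \frac{f(x,s^2)}{p^*(x,s^2)}
\qquad\text{for all }a\in\mathbb R,\ w>0.
\tag{3.2}
$$

Formula (3.1) is the result of Banerjee et al. (2020) and Zhao and Sugasawa (2026), and the contact inequality (3.2) explains it. The right side of (3.1) depends on $f$ only through the gradient of $\log f$ at the observed point. By (3.2), it is unchanged when $f$ is replaced by $p^*$. For a single likelihood it returns the mean parameter, which for $p^*$ is $\hat\theta_B$.

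### 3.2 A consequence for the regret bound

The regret bound of Zhao and Sugasawa (2026) assumes that $ks^2f_x/(D_k\vee\rho)\le A(\rho)$, where $\rho>0$ is a tempering level and $\vee$ denotes the maximum. Because (3.2) is global, it can be integrated, and this shows that their assumption always holds. The result is not used in the proofs of the two theorems.

**Corollary 3.2.** *Let $B_k=3^{3/2}e^{-(k+3)/2}kC_k$. For every prior, every $(x,s^2)$ and every $\rho>0$,*

$$
\frac{|ks^2f_x(x,s^2)|}{D_k(x,s^2)\vee\rho}\le\Big(\frac{B_k}{\rho}\Big)^{1/3}.
$$

*For each $\rho$, equality holds for some prior and some $(x,s^2)$.*

This is an unknown-variance counterpart of the bound of Jiang and Zhang (2009) on the score of a normal location mixture in terms of its density.

## 4 Concluding Remarks

Both theorems come from comparing the likelihood at the observed point with the likelihood at a second point. The logarithm of the ratio is affine in $(U,V)$. Averaging the ratio over the posterior gives the MGF. Averaging its logarithm gives the log-ratio for a single likelihood centered at the Bayes estimate. Jensen's inequality compares the two averages, and Tweedie's formula records that they agree to first order.

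## Supplementary Material

### S1 Proof of Theorem 2.1

Since $1/\sigma^2\le Q/(ks^2)$, the function $e^{Q/4}p(x,s^2\mid\theta,\sigma^2)$ is at most a constant times $Q^{(k+1)/2}e^{-Q/4}$, so it is bounded in $(\theta,\sigma^2)$. As $p>0$, at every observed point we have

$$
0<f(x,s^2)<\infty,\qquad \mathbb E\,e^{Q/4}<\infty.
\tag{S1}
$$

For a second point $(a,w)\in\mathbb R\times(0,\infty)$, formula (2.2) gives

$$
\frac{p(a,w\mid\theta,\sigma^2)}{p(x,s^2\mid\theta,\sigma^2)}=\Big(\frac{w}{s^2}\Big)^{k/2-1}e^{Z},
\qquad
Z=\frac{(x-\theta)^2-(a-\theta)^2+k(s^2-w)}{2\sigma^2}.
\tag{S2}
$$

Taking posterior expectations,

$$
\frac{f(a,w)}{f(x,s^2)}=\Big(\frac{w}{s^2}\Big)^{k/2-1}\mathbb E\,e^{Z}.
\tag{S3}
$$

For $a=x+t_1$ and $k(s^2-w)=2t_1x+t_1^2+2t_2$, we have $Z=t_1U+t_2V$, and (S3) is (2.3). ∎

### S2 Proof of Theorem 3.1

*Contact.* Each of $1/\sigma^2$, $|\theta-x|/\sigma^2$ and $(\theta-x)^2/\sigma^2$ is at most a constant times $Q$; for the middle one, use $2\sqrt{ks^2}\,|\theta-x|\le(\theta-x)^2+ks^2$. By (S1), $R$ is therefore a quadratic with finite coefficients and leading coefficient $v=\mathbb E\,\sigma^{-2}>0$. It has a unique minimizer, and

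$$
R(a)=R(\hat\theta_B)+v(a-\hat\theta_B)^2.
$$

It follows that

$$
\mathbb E\,Z=\frac{R(x)-R(a)+kv(s^2-w)}2
=\frac v2\Big\{(x-\hat\theta_B)^2-(a-\hat\theta_B)^2+k(s^2-w)\Big\},
$$

which is the value of $Z$ at $(\theta,\sigma^2)=(\hat\theta_B,1/v)$. Divide (S3) by (S2) at this parameter value and take logarithms. By Jensen's inequality,

$$
\log\frac{f(a,w)}{p^*(a,w)}-\log\frac{f(x,s^2)}{p^*(x,s^2)}
=\log\mathbb E\,e^Z-\mathbb E\,Z\ \ge\ 0.
\tag{S4}
$$

This is (3.2). Note that $\hat\theta_B$ and $v$ stay fixed as $(a,w)$ varies.

*The formula.* We check below that $f$ is differentiable at $(x,s^2)$. By (S4), this point is an interior minimum of $\log f-\log p^*$, so the gradients of $\log f$ and $\log p^*$ agree there. Reading the latter from (2.2),

$$
\frac{f_x}{f}=v(\hat\theta_B-x),\qquad
\frac{f_{s^2}}{f}=\frac{k-2}{2s^2}-\frac{kv}{2}.
$$

The second equation says that $D_k=ks^2vf>0$. The first then says that $ks^2f_x=(\hat\theta_B-x)D_k$, which is (3.1).

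*Existence of the derivatives.* Let $\delta=|a-x|+|w-s^2|\le1$. Since

$$
Z=(a-x)\frac{\theta-x}{\sigma^2}-\frac{(a-x)^2+k(w-s^2)}{2\sigma^2},
$$

the bounds at the start of the proof give $|Z|\le c\,\delta\,Q/4$, with $c$ depending only on $k$ and $s^2$. If also $c\delta\le1$, the exponential series gives $e^Z-1-Z\le c^2\delta^2e^{Q/4}$. Using $\log y\le y-1$,

$$
0\le\log\mathbb E\,e^Z-\mathbb E\,Z\le\mathbb E(e^Z-1-Z)\le c^2\delta^2\,\mathbb E\,e^{Q/4}.
$$

By (S1), the increment in (S4) is thus $O(\delta^2)$, so $\log(f/p^*)$ is differentiable at $(x,s^2)$. Since $p^*$ is smooth and positive, $f$ is differentiable there too. ∎

### S3 Proof of Corollary 3.2

Multiply (3.2) by $p^*(a,w)$ and integrate over $(a,w)$. Both $f$ and $p^*$ are probability densities, so $f(x,s^2)\le p^*(x,s^2)$. Put $z=\sqrt v\,|\hat\theta_B-x|$ and $u=vs^2$. From $D_k=ks^2vf$ and (2.2),

$$
|\hat\theta_B-x|^3D_k\le kC_k\,z^3e^{-z^2/2}\,(ue^{-u})^{k/2}\le B_k,
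$$

the maximum being attained at $z^2=3$ and $u=1$. By (3.1) and the inequality $\min(1,y)\le y^{1/3}$ for $y\ge0$,

$$
\frac{|ks^2f_x|}{D_k\vee\rho}
=|\hat\theta_B-x|\min\Big(1,\frac{D_k}{\rho}\Big)
\le\Big(\frac{B_k}{\rho}\Big)^{1/3}.
$$

For equality, take $G$ to be the point mass at $(0,\sigma^2)$ with $\sqrt3\,\sigma=(B_k/\rho)^{1/3}$, and take $(x,s^2)=(-\sqrt3\,\sigma,\sigma^2)$. Then $f=p^*$, $z^2=3$, $u=1$ and $D_k=\rho$. ∎
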